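\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\diag}{D_{\mathrm{diag}}}
\newcommand{\tr}{\operatorname{tr}}

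\title[Non-existence of closed-loop equilibria]{Non-existence of closed-loop equilibria for monotone games of controls with a slowly growing measure derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jackson and M\'esz\'aros solve the master equation of monotone mean field games of controls by passing to the limit in the $N$-player Nash systems. They assume that the measure derivative $D_\mu L$ of the Lagrangian is bounded. We show that no growth of $D_\mu L$ can be allowed in their existence theorem for the Nash systems. In dimension $d\ge3$, for any rate $\rho\uparrow\infty$, we construct a smooth, displacement monotone Lagrangian with $|D_\mu L|\le\rho(|x|)$ which meets all their other assumptions. Its master equation has an explicit quadratic solution, and the mean field game and the open-loop games have unique equilibria. Yet for every $N\ge2$ and every time horizon, the Nash system has no solution with quadratic growth and bounded second derivatives. For $\rho(r)=\log^{18}(2+r)$, the $N$-player games have no closed-loop Nash equilibrium at all among measurable feedbacks of linear growth, although the idiosyncratic noise is non-degenerate. The construction uses the gap between the $N$-player and the mean field fixed-point maps to insert running costs which the master equation does not see. We also prove that when $D_\mu L$ is bounded and $N$ is large, the equilibrium of Jackson and M\'esz\'aros is the only one of linear growth.
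\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{The master equation for MFGC}

In a mean field game of controls (MFGC), the cost of an agent depends on the joint distribution of the states and actions of the others. Such a game is specified by a Lagrangian $L:\R^d\times\R^d\times\cP_2(\R^d\times\R^d)\to\R$, a terminal cost $G:\R^d\times\cP_2(\R^d)\to\R$, a horizon $T>0$ and a common noise intensity $\sigma_0\ge0$. Put $H(x,p,\mu):=\sup_a\{-a\cdot p-L(x,a,\mu)\}$. If $\nu$ is the law of states and momenta at some instant, the law $\mu$ of states and actions must satisfy
\begin{equation}\label{Phi}
\mu=\big((x,p)\mapsto(x,-D_pH(x,p,\mu))\big)_\#\nu .
\end{equation}
When this determines $\mu=\Phi(\nu)$, one sets $\hat H(x,p,\nu):=H(x,p,\Phi(\nu))$. The value of a representative agent should then solve
\begin{equation}\label{ME}\tag{ME}
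\begin{cases}
-\partial_tU-\Delta_{\rm id}U-\sigma_0\Delta_{\rm com}U+\hat H(x,D_xU,\nu_{t,m})\\[2pt]
\displaystyle\qquad+\int D_p\hat H\big(y,D_xU(t,y,m),\nu_{t,m}\big)\cdot D_mU(t,x,m,y)\,m(dy)=0,\\[2pt]
U(T,x,m)=G(x,m).
\end{cases}
\end{equation}
Here $\nu_{t,m}:=(\mathrm{Id},D_xU(t,\cdot,m))_\#m$, and
\[
\Delta_{\rm id}U=\Delta_xU+\int\tr D_{ym}U\,dm,\qquad
\Delta_{\rm com}U=\Delta_{\rm id}U+2\int\tr D_{xm}U\,dm+\iint\tr D_{mm}U\,dm\,dm .
\]

\subsection*{The $N$-player Nash system}

In the corresponding finite game, player $i$ selects a feedback $\alpha^i(t,\bx)$. The states follow
\begin{equation}\label{SDE}
dX^i_t=\alpha^i(t,\bX_t)\,dt+\sqrt2\,dW^i_t+\sqrt{2\sigma_0}\,dW^0_t,
\end{equation}
with independent Brownian motions $W^0,\dots,W^N$, and player $i$ pays
\[
J^i(\bal)=\E\Big[\int_0^TL^i\big(\bX_t,\bal(t,\bX_t)\big)dt+G^i(\bX_T)\Big].
\]
We have written $L^i(\bx,\ba):=L(x^i,a^i,m^{N,-i}_{\bx,\ba})$ and $G^i(\bx):=G(x^i,m^{N,-i}_{\bx})$, where $m^{N,-i}$ is the empirical measure of the $N-1$ other players. The finite version of \eqref{Phi} is
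\begin{equation}\label{aN}
a^i=-D_pH\big(x^i,p^i,m^{N,-i}_{\bx,\ba}\big),\qquad i=1,\dots,N.
\end{equation}
Its solution, when unique, is denoted by $\ba^N(\bx,\bp)$. Let $\cA:=\sum_j\Delta_j+\sigma_0\sum_{j,l}\tr D_{jl}$ and $\diag\bu:=(D_1u^1,\dots,D_Nu^N)$. The Nash system is
\begin{equation}\label{NS}\tag{NS}
-\partial_tu^i-\cA u^i-\sum_{j}\alpha^j\cdot D_ju^i=L^i(\bx,\bal),\qquad \bal=\ba^N(\bx,\diag\bu),\qquad u^i(T,\cdot)=G^i .
\end{equation}

Jackson and M\'esz\'aros \cite{JM26} prove that for smooth monotone data, \eqref{NS} has a solution with bounded second derivatives once $N$ is large, and that these solutions converge along a subsequence to a classical solution of \eqref{ME}. Their data may grow quadratically in an agent's own variables, but $D_\mu L$ has to be bounded.

There are good reasons to try to remove this restriction. It excludes price impact terms such as $a\cdot\int a'\,d\mu$. It is also not needed to state the monotonicity condition or the optimality conditions of an agent, which involve only $D_xL$ and $D_aL$. We show that for the $N$-player games it can be neither removed nor weakened to a growth condition.

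\subsection*{Related literature}

\textit{Existence results.} Closed-loop equilibria of non-degenerate games with a fixed number of players have been constructed through parabolic systems since Friedman \cite{Fri}. For systems which are quadratic in the gradient, see \cite{BF,XZ,Jac}. Estimates which are uniform in $N$ were obtained under monotonicity in \cite{CR,CJR}, and for games of controls in \cite{JM25,JM26}. These uniform estimates assume that the derivatives of a player's cost with respect to the other players are bounded. For exactly linear-quadratic costs these derivatives are unbounded, and Redaelli \cite{Red} proves that the Nash system is still solvable for large $N$ under strong monotonicity. The short-time theory of master equations in \cite{MZZ} also covers linear-quadratic models.

\smallskip\noindent
\textit{Non-existence results.} The obstructions known to us arise outside the smooth, monotone, non-degenerate setting. Without noise, the Nash system is generically not hyperbolic \cite{Bre}. Path-dependent games without equilibria are given by Frei and dos Reis \cite{FdR}, and by Wang \cite{Wan} when the static game is singular. Lam and M\'esz\'aros \cite[Section 8]{LM} exhibit linear-quadratic games of controls which violate their structural conditions and have no quadratic solution. We do not know of an earlier smooth monotone mean field game with non-degenerate noise whose finite versions all lack equilibria of linear growth.

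\subsection*{Main results and the ideas of the construction}

As in \cite{JM25}, a closed-loop strategy is any measurable feedback of linear growth. Our results are summarized below. The precise statements are Theorems \ref{thm.main} and \ref{thm.unique}.

\begin{theorem}[Informal summary]
Consider displacement monotone data satisfying the regularity assumptions of \cite{JM26}, with the bound on $D_\mu L$ replaced by $|D_\mu L|\le\rho(|x|)$ for a nondecreasing $\rho$.
\begin{enumerate}
\item If $\rho$ is bounded and $N$ is large, the Lipschitz equilibrium of \cite{JM26} is the only closed-loop equilibrium.
\item If $\rho$ is unbounded and $d\ge3$, there are such data for which \eqref{ME} has a classical solution, but no $N$-player game has a uniformly continuous closed-loop equilibrium, for any $N\ge2$ and $T>0$.
\item If moreover $\rho(r)\ge(\log r)^{18}$ for large $r$, the data can be chosen so that none of these games has any closed-loop equilibrium.
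\end{enumerate}
\end{theorem}

The proof has three steps.

\smallskip\noindent
\textit{Step 1 - a cost which only the finite game sees.} We use the second coordinate of the state as a signal. An agent's preferred velocity in this coordinate is a small function $\beta$, and other agents are charged for this velocity at a large price $\Lambda$. After composition with $\ba^N$, this creates a running cost $\Lambda\beta$ with large second derivatives, while those of $L$ stay bounded.

Player $i$ is missing from $m^{N,-i}$, so a region of space can look empty to its only occupant and occupied to everyone else. This cannot happen in \eqref{Phi}, where all agents see the same measure. Cut-offs which detect this situation switch the cost on for $\ba^N$ and off for $\Phi$. The third coordinate keeps the players apart. It also serves as a clock, which lets the inserted cost depend on time.

\smallskip\noindent
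\textit{Step 2 - an exponentially large gradient.} With an inserted cost polynomial in a parameter $k$, we steer two players onto an explicit solution whose gradient reaches $ke^{k/2}$ within time $2/k$. This solution is a nonlinear function of a caloric function. The reduction behind it is a Markovian instance of the segment formula of Wang \cite[Lemma 2.3]{Wan}; we verify it by direct computation.

\smallskip\noindent
\textit{Step 3 - localization.} We place this two-player game at distance about $R\ge\sqrt k\,e^{k/2}$ from the origin. A Gaussian estimate forces the values of any equilibrium of linear growth to follow the explicit solution there. When $R=\sqrt k\,e^{k/2}$, its feedback must therefore be at least of order $\sqrt k\,R$. Using infinitely many locations for each $N$ gives a contradiction. The Gaussian estimate combines the squared-difference argument of \cite{CDLL} with the classical proof of Tychonoff-type uniqueness.

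\subsection*{The structure of the paper}

Section \ref{sec.results} states the assumptions and the theorems. Section \ref{sec.local} proves the local estimate and the uniqueness theorem. The explicit solution is built in Section \ref{sec.explicit} and the Lagrangian in Section \ref{sec.L}. Non-existence is proved in Section \ref{sec.non}. Appendix \ref{app} relates equilibria to solutions of \eqref{NS}.

\section{Notation, assumptions and main results}\label{sec.results}

\subsection{Notation}

Superscripts label players and subscripts label coordinates. Thus $\bx=(x^1,\dots,x^N)$ and $x^i=(x^i_1,\dots,x^i_d)$. We write $D_j=D_{x^j}$, and $D$ for the full gradient in $\bx$. The time to go is $s:=T-t$.

The $1$-Wasserstein distance is $\mathbf d_1$, and $M_2(\mu)$ is the second moment of $\mu$. The intrinsic derivative $D_\mu$ is the gradient of the linear derivative $\frac{\delta}{\delta\mu}$ in the new variable $(x',a')$. The \emph{order} of an iterated derivative is the number of Euclidean differentiations it contains, so $D_\mu$ has order one.

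\subsection{Regularity and monotonicity assumptions}

The first assumption is \cite[Assumption 2.1]{JM26}, with the boundedness of $D_\mu L$ left out.

\begin{assumption}[Regularity]\label{A.reg}
The functions $L$, $H$ and $G$ are $C^5$, and their derivatives of orders $2$ to $5$ are bounded. The cost $G$ is bounded below and $D_mG$ is bounded. For some $C>0$,
\[
D_{aa}L\ge C^{-1}I,\qquad C^{-1}|a|^2-C\le L(x,a,\mu)\le C\big(1+|x|^2+|a|^2+M_2^{1/2}(\mu)\big).
\]
The linear derivatives of $D_xL$, $D_aL$ and $D_xG$ are Lipschitz in all variables, with the distance $\mathbf d_1$ on measures.
\end{assumption}

The second assumption implies \cite[Assumption 2.4]{JM26} for every $T$.

\begin{assumption}[Displacement monotonicity]\label{A.mon}
There is $c>0$ such that for all square-integrable $X,\alpha,\bar X,\bar\alpha$,
\begin{gather*}
\E\Big[\big(D_{(x,a)}L(X,\alpha,\cL(X,\alpha))-D_{(x,a)}L(\bar X,\bar\alpha,\cL(\bar X,\bar\alpha))\big)\cdot(X-\bar X,\alpha-\bar\alpha)\Big]\ge c\,\E|\alpha-\bar\alpha|^2,\\
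\E\big[\big(D_xG(X,\cL(X))-D_xG(\bar X,\cL(\bar X))\big)\cdot(X-\bar X)\big]\ge0 .
\end{gather*}
\end{assumption}

\begin{definition}
A \emph{closed-loop strategy} is a Borel map $\alpha^i:[0,T]\times(\R^d)^N\to\R^d$ with $|\alpha^i(t,\bx)|\le K(1+|\bx|)$ for some $K$. Fix a square-integrable initial state $\bX_0$. A \emph{closed-loop equilibrium} is a profile $\bal$ such that no player can lower $J^i$ by switching to another closed-loop strategy.
\end{definition}

Subgame perfection is not required. In an \emph{open-loop equilibrium}, strategies are square-integrable progressively measurable processes instead. A \emph{mean field equilibrium} is such a process $\alpha$ for a single agent, with state $X$, which is optimal against the flow $\mu_t=\cL(X_t,\alpha_t\mid W^0)$.

\begin{definition}
A \emph{tame solution} of \eqref{NS} is a function $\bu$ in the parabolic Sobolev space $W^{1,2}_{p,\rm loc}([0,T]\times(\R^d)^N)$ for all $p<\infty$, which solves \eqref{NS} almost everywhere and satisfies, for some $K$,
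\[
|\bu|\le K(1+|\bx|^2),\qquad|\ba^N(\bx,\diag\bu)|\le K(1+|\bx|).
\]
An \emph{admissible solution} is a classical solution with quadratic growth and bounded second spatial derivatives.
\end{definition}

By Sobolev embedding, a tame solution and its gradient are continuous. An admissible solution satisfies $|D\bu|\le K(1+|\bx|)$. If $\ba^N$ is Lipschitz, it is therefore tame, and its feedback is Lipschitz in $\bx$.

Admissible solutions in the sense of \cite[Definition 4.1]{JM26} are admissible in our sense. By \cite[Propositions 3.1 and A.1]{JM26}, if Assumptions \ref{A.reg} and \ref{A.mon} hold and $D_\mu L$ is bounded, then for all large $N$ the map $\ba^N$ is well-defined and Lipschitz, and \eqref{NS} has an admissible solution.

\subsection{Main results}

\begin{theorem}[Non-existence]\label{thm.main}
Let $d\ge3$ and $\varepsilon>0$, and let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a smooth function $\ell$, with derivatives of orders $2$ to $5$ bounded by $\varepsilon$, such that
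\begin{equation}\label{data}
L(x,a,\mu)=\tfrac12|a|^2+\tfrac12\big(|x_1|^2+|x_3|^2\big)+\ell(x,a,\mu),\qquad G(x,m)=\tfrac12|x_1|^2
\end{equation}
satisfy Assumptions \ref{A.reg} and \ref{A.mon} and $|D_\mu L(x,a,\mu,x',a')|\le\rho(|x|)$. Moreover, the following hold for all $T>0$, $\sigma_0\ge0$, $N\ge2$ and all square-integrable initial states.
\begin{enumerate}
\item[(i)] The maps $\Phi$ and $\ba^N$ are well-defined, $\ba^N$ is Lipschitz, and \eqref{ME} has the classical solution
\[
U_0(t,x)=\tfrac12|x_1|^2+\tfrac12\tanh(s)|x_3|^2+(1+\sigma_0)(s+\log\cosh s).
\]
\item[(ii)] There is exactly one mean field equilibrium, and exactly one open-loop $N$-player equilibrium.
\item[(iii)] The system \eqref{NS} has no admissible solution. No closed-loop equilibrium is uniformly continuous in $\bx$, uniformly in $t$.
\item[(iv)] If $\rho(r)\ge(\log r)^{18}$ for all large $r$, then \eqref{NS} has no tame solution, and the $N$-player game has no closed-loop equilibrium.
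\end{enumerate}
\end{theorem}

Uniqueness for \eqref{NS} with quadratically growing data is left open in \cite[Section 5]{JM26}. The next result settles it for admissible solutions, and more generally for tame ones.

\begin{theorem}[Uniqueness]\label{thm.unique}
Suppose that Assumption \ref{A.reg} holds, that $\ba^N$ is well-defined and Lipschitz, and that \eqref{NS} has an admissible solution. Then it is the only tame solution. Up to null sets, its feedback is the only closed-loop equilibrium. In particular, this is the case for all large $N$ if Assumptions \ref{A.reg} and \ref{A.mon} hold and $D_\mu L$ is bounded.
\end{theorem}

\begin{remark}
Part (iii) shows that the hypothesis on $D_\mu L$ in \cite[Proposition A.1]{JM26} is sharp among growth conditions in $x$. By (i), the failure is confined to the finite games: the example has a solution of \eqref{ME} which is not a limit of admissible solutions of \eqref{NS}. We do not claim that the exponent $18$ in (iv) is optimal, and we do not exclude equilibria whose feedbacks grow faster than linearly.
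\end{remark}

\section{A local estimate for the Nash system}\label{sec.local}

In this section Assumption \ref{A.reg} holds, $N$ is fixed, and $\ba^N$ is well-defined and Lipschitz. The following fact is proved in Appendix \ref{app}.

\begin{proposition}\label{prop.equiv}
A profile $\bal$ of closed-loop strategies is an equilibrium if and only if $\bal=\ba^N(\bx,\diag\bu)$ almost everywhere for some tame solution $\bu$.
\end{proposition}

\begin{lemma}\label{lem.local}
Let $Q=[T-\tau,T]\times B_R(\bx_*)$. Let $\bu,\bar\bu\in\bigcap_{p<\infty}W^{1,2}_p(Q)$ both satisfy \eqref{NS} in $Q$, including the terminal condition, and let $\bal$ be the feedback of $\bu$. Suppose that
\[
1+|\bx|+|\bal|+|D\bar\bu|\le M\quad\text{in }Q .
\]
Then
\[
|\bu-\bar\bu|^2\le C\exp\big(CM^2\tau-cR^2/\tau\big)\sup_Q|\bu-\bar\bu|^2\quad\text{in }[T-\tau,T]\times B_{R/2}(\bx_*),
\]
where $C,c>0$ depend only on $L$, $\ba^N$, $N$, $d$ and $\sigma_0$.
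\end{lemma}

\begin{proof}
Let $\bar\bal$ be the feedback of $\bar\bu$, and put $\bv=\bu-\bar\bu$. Then
\[
-\partial_tv^i-\cA v^i=\bal\cdot Dv^i+(\bal-\bar\bal)\cdot D\bar u^i+L^i(\bx,\bal)-L^i(\bx,\bar\bal).
\]
Since $\ba^N$ is Lipschitz, $|\bal-\bar\bal|\le C|D\bv|$ and $|\bar\bal|\le CM$. Since $L^i$ has a bounded Hessian, $|D_{\ba}L^i|\le CM$ on the segment between $\bal$ and $\bar\bal$. Hence $|\partial_t\bv+\cA\bv|\le CM|D\bv|$.

The coefficient matrix of $\cA$ dominates the identity. So $V=|\bv|^2$ satisfies
\[
-\partial_tV-\cA V\le2CM|\bv||D\bv|-2|D\bv|^2\le C'M^2V .
\]
Start the driftless diffusion with generator $\cA$ from a point of $[T-\tau,T]\times B_{R/2}(\bx_*)$, and stop it at time $T$ or when it leaves $B_R(\bx_*)$. We have $V(T,\cdot)=0$. The It\^o--Krylov formula (recalled in Appendix \ref{app}) therefore bounds $V$ at the starting point by $e^{C'M^2\tau}\sup_QV$ times the probability of leaving before time $T$. By the reflection principle, this probability is at most $Ce^{-cR^2/\tau}$.
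\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.unique}]
Let $\bar\bu$ be admissible and $\bu$ tame. On $B_R(0)$ with $R\ge1$, we may take $M=KR$ in Lemma \ref{lem.local}, and $|\bu-\bar\bu|\le KR^2$, with $K$ independent of $R$. Fix $\tau$ with $CK^2\tau<c/\tau$ and let $R\to\infty$. This gives $\bu=\bar\bu$ on $[T-\tau,T]$. The lemma uses the terminal condition only through $\bv(T,\cdot)=0$, so we can iterate until we reach $t=0$. The statement about equilibria follows from Proposition \ref{prop.equiv}.
\end{proof}

\section{A two-player solution with an exponentially large gradient}\label{sec.explicit}

For a function $w(s,r)$ of two real variables, define
\[
\cR[w](s,r):=\Big(w_s-2w_{rr}+rw_r+\tfrac12w_r^2\Big)(s,r)-w_r(s,r)\,w_r(s,-r).
\]
We will see in Lemma \ref{lem.ref} that $\cR[w]=f$ is the Nash system of two players who pay an extra running cost $f$ depending on their relative position $r$.

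Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[1,\infty)$.

\begin{proposition}\label{prop.w}
There are constants $C,c_0>0$ with the following property. For each $k\ge4$ there are $\tau\in(0,2/k]$ and a smooth $w:[0,\tau]\times\R\to\R$, with $w(0,\cdot)=0$, such that:
\begin{enumerate}
\item[(a)] $f:=\cR[w]$ vanishes for $s$ outside a compact subset of $(0,\tau)$. All its derivatives are bounded, and $\|f\|_{C^5}\le Ck^{16}$.
\item[(b)] $|w|\le Ck$ and $|w_r|\le Cke^{k/2}$.
\item[(c)] $w(\tau,\delta)-w(\tau,0)\ge c_0$, where $\delta:=4k^{-1}e^{-k/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: reduction to a linear equation.} Let $P:\R\to(-1,1)$ solve $P'=(1-P^2)^2$ with $P(0)=0$. It is odd and increasing. Put $\Upsilon:=4\log(1+P)$. Then
\[
\Upsilon'=4(1-P)(1-P^2),\qquad\Upsilon''=-4(1-P)(1+3P)(1-P^2)^2 .
\]
It follows that
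\begin{multline*}
-2\Upsilon''(h)+\tfrac12\Upsilon'(h)^2-\Upsilon'(h)\Upsilon'(-h)\\
=8(1-P)(1-P^2)^2\big[(1+3P)+(1-P)-2(1+P)\big]=0 .
\end{multline*}
If $h(s,r)$ is odd in $r$, then $h_r$ is even, and this identity gives
\begin{equation}\label{linear}
\cR[\Upsilon(h)]=\Upsilon'(h)\,\big(h_s-2h_{rr}+rh_r\big).
\end{equation}
We have $(1-P(h)^2)^{-1}=1+2\int_0^hP$, which is comparable to $1+|h|$. By induction, $\Upsilon^{(j)}$ equals $(1-P^2)^j$ times a polynomial in $P$. Therefore
\begin{equation}\label{symbol}
|\Upsilon^{(j)}(h)|\le C_j(1+|h|)^{-j}\quad(j\ge1),\qquad|\Upsilon(h)|\le C\log(1+|h|).
\end{equation}

\textbf{Step 2: definition of $w$.} Put $\eta:=1-e^{-2s}$ and $y:=e^{-s}r$. In these variables, $h_s=2h_{rr}-rh_r$ becomes $h_\eta=h_{yy}$. Define $\tau$ by $\eta(\tau)=2/k$. Then $\tau\le2/k$, and $e^{-s}\ge\frac12$ on $[0,\tau]$. Set
\[
\Gamma_\pm:=(k\eta)^{-1/2}\exp\Big(k-\frac{(y\mp2)^2}{4\eta}\Big),\qquad h:=\Gamma_+-\Gamma_-,\qquad w:=\zeta(k\eta)\,\Upsilon(h).
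\]
The functions $\Gamma_\pm$ are heat kernels in $(\eta,y)$, and $h$ is odd in $r$. By \eqref{linear}, $f=\cR[w]$ vanishes where $k\eta\ge1$. Both $w$ and $f$ vanish where $k\eta\le\frac12$.

\textbf{Step 3: upper bounds.} We work in the range $\frac12\le k\eta\le2$. For $j+l\ge1$ we have $|\partial_s^j\partial_r^l\log\Gamma_\pm|\le C_{j,l}k^{j+1}(1+|r|)^2$. So for every multi-index $\gamma$ in $(s,r)$,
\begin{equation}\label{Gder}
|\partial^\gamma\Gamma_\pm|\le C_\gamma\big(k(1+|r|)\big)^{2|\gamma|}\Gamma_\pm,\qquad\text{and directly}\quad|\partial_r\Gamma_\pm|\le Ck(1+|r|)\Gamma_\pm .
\end{equation}
One of the numbers $|y\mp2|$ is at least $2$, and hence
\[
\Gamma_++\Gamma_-=|h|+2\min(\Gamma_+,\Gamma_-)\le|h|+3e^{k-1/\eta}.
\]
If $|r|\ge16$, then $|y|-2\ge\frac38|r|$, so $\Gamma_\pm\le2\exp(k-9kr^2/512)\le2e^{-r^2/32}$. Together these give, for all $r$,
\begin{equation}\label{Theta}
\Theta:=\frac{\Gamma_++\Gamma_-}{1+|h|}\le C\big(1+e^{k-1/\eta}\big)e^{-r^2/32},\qquad|\Upsilon(h)|\le Cke^{-r^2/32}.
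\end{equation}
For the second bound we used \eqref{symbol} and $|h|\le2e^k$. Since $e^{k-1/\eta}\le e^{k/2}$ and $|w_r|\le Ck(1+|r|)\Theta$, this proves (b).

Where $k\eta\le1$ we have $e^{k-1/\eta}\le1$. There, the chain rule and \eqref{symbol}--\eqref{Theta} give, for $|\gamma|\ge1$,
\[
|\partial^\gamma\Upsilon(h)|\le C_\gamma\big(k(1+|r|)\big)^{2|\gamma|}\sum_{j=1}^{|\gamma|}\Theta^j\le C_\gamma k^{2|\gamma|}e^{-r^2/64}.
\]
Each derivative of $\zeta(k\eta)$ costs a factor $k$. Thus $|\partial^\gamma w|\le C_\gamma k^{2|\gamma|+1}e^{-r^2/64}$ for all $\gamma$, where $k\eta\le1$. Substituting in the definition of $\cR$ yields $|\partial^\gamma f|\le C_\gamma k^{2|\gamma|+6}$, which proves (a).

\textbf{Step 4: the lower bound.} At $s=\tau$,
\[
h=\sqrt2\,\exp\big(k/2-ky^2/8\big)\sinh(ky/2).
\]
At $r=\delta$ we have $\delta/2\le y\le\delta$. So $\sinh(ky/2)\ge e^{-k/2}$ and $ky^2/8\le10^{-2}$, and hence $h(\tau,\delta)\ge1$. As $h(\tau,0)=0$ and $\Upsilon$ is increasing, (c) holds with $c_0=\Upsilon(1)$.
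\end{proof}

\section{Construction of the Lagrangian}\label{sec.L}

\subsection{One block}

Fix a smooth $\chi:\R\to[0,1]$, supported in $(1,5)$ and equal to $1$ on $[2,4]$. Fix also $\kappa\in C_c^\infty(\R)$ with $\kappa(r)=r$ for $|r|\le1$.

A block has three parameters: $N\ge2$, $k\ge4$ and $R\ge\sqrt k\,e^{k/2}$. Put $\Lambda:=k^{17}$ and take $f$ from Proposition \ref{prop.w}. Define a smooth function on $\R^2$ by $\tilde f(\tanh s,r):=f(s,r)$ for $s\in[0,\tau]$, and $\tilde f:=0$ elsewhere. Set
\[
\chi_\pm(x):=\chi(\pm x_3/R),\qquad\pi_\pm(\mu):=(N-1)\int\chi_\pm(x')\,\mu(dx',da').
\]
Thus $\pi_\pm$ counts the other players in each of two slabs. The preferred velocity and the charge are
\begin{align}
\beta(x,\mu)&:=\frac{N-1}{\Lambda}\sum_\pm\chi_\mp(x)\,\zeta\big(\pi_\pm(\mu)\big)\int\chi_\pm(x')\,\tilde f\Big(-\frac{a_3'}{x_3'},\,x_1'-x_1\Big)\mu(dx',da'),\label{beta}\\
F(x,\mu)&:=(N-1)\Lambda^3\sum_\pm\chi_\pm(x)\,\Big(1-\zeta\big(2\pi_\pm(\mu)\big)\Big)\int\chi_\mp(x')\,\kappa\Big(\frac{a_2'}{\Lambda^2}\Big)\mu(dx',da').\label{F}
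\end{align}
Both are smooth, and both vanish unless $R<|x_3|<5R$.

In the next lemma, a derivative may contain up to five linear derivatives $\frac\delta{\delta\mu}$.

\begin{lemma}\label{lem.block}
There is $C_N$, independent of $k$ and $R$, such that:
\begin{enumerate}
\item[(a)] $\beta$ and its derivatives of order at most $5$ are bounded by $C_N/k$;
\item[(b)] $|F|\le C_Nk^{51}$ and $|D_\mu F|\le C_Nk^{17}$;
\item[(c)] the derivatives of $F$ of orders $2$ to $5$, and those of order $1$ which contain $D_x$, are bounded by $C_N/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the product rule, each derivative is a finite sum of products of derivatives of $\chi_\pm$, $\zeta$ and the integrand, possibly integrated against $\mu$.

On the support of the integrand in \eqref{beta} we have $|a_3'|\le|x_3'|$ and $|x_3'|\ge R\ge1$. So the derivatives of $a_3'/x_3'$ are bounded there by absolute constants. Also $\|\tilde f\|_{C^5}\le Ck^{16}$, because $\tau\le\frac12$. Dividing by $\Lambda=k^{17}$ gives (a).

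In a derivative of $F$ of order $j$, consider first a term in which some Euclidean differentiation falls on $\chi_+$ or $\chi_-$. It is at most $C_N\Lambda^3/R\le C_N'/k$, and every term containing $D_x$ is of this kind. In the remaining terms all $j$ differentiations fall on $\kappa(a_2'/\Lambda^2)$, which gives the bound $C_N\Lambda^{3-2j}$. This proves (b) and (c).
\end{proof}

\subsection{Summing the blocks}

Let $(N_n)_{n\ge1}$ be a sequence in which every integer $N\ge2$ occurs infinitely often. Let $\varepsilon'>0$ be small, depending only on $\varepsilon$, $d$ and $\kappa$. Set $R_0=1$. Inductively, we choose first $k_n\ge n+4$ and then $R_n\ge\sqrt{k_n}\,e^{k_n/2}$ so large that
\begin{equation}\label{choice}
C_{N_n}/k_n\le\varepsilon',\qquad C_{N_n}k_n^{51}\le\tfrac14R_n^2,\qquad R_n\ge10R_{n-1},\qquad\rho(R_n)\ge2C_{N_n}k_n^{17}.
\end{equation}
If $\rho(r)\ge(\log r)^{18}$ for large $r$, we require in addition that
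\begin{equation}\label{equality}
R_n=\sqrt{k_n}\,e^{k_n/2}.
\end{equation}
This is compatible with \eqref{choice} for large $k_n$, since then $\rho(R_n)\ge(k_n/2)^{18}$.

Let $\beta_n,F_n$ be the block with parameters $(N_n,k_n,R_n)$. From now on we write $\beta:=\sum_n\beta_n$ and $F:=\sum_nF_n$. The summands have disjoint, locally finite supports in $x_3$. We define $L$ and $G$ by \eqref{data}, with
\[
\ell(x,a,\mu):=-\beta(x,\mu)\,\kappa(a_2)+\tfrac12\beta(x,\mu)^2+F(x,\mu).
\]

The control $a_2$ enters $L$ through $q(a_2,\beta)$, where $q(r,b):=\frac12r^2-b\kappa(r)+\frac12b^2$. For $|b|\le\varepsilon'$ we have $q_{rr}\ge\frac12$ and $q(b,b)=q_r(b,b)=0$. Let $\mathsf a(p,b)$ maximize $r\mapsto-pr-q(r,b)$, and let $q^*(p,b)$ be the maximum. Both functions are smooth. For large $|p|$ they equal $-p$ and $\frac12(p^2-b^2)$ respectively. Moreover,
\begin{equation}\label{zero}
\mathsf a(0,b)=b,\qquad q^*(0,b)=0 .
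\end{equation}
The Hamiltonian is
\begin{equation}\label{H}
H(x,p,\mu)=\tfrac12\sum_{l\ne2}|p_l|^2+q^*\big(p_2,\beta(x,\mu)\big)-\tfrac12\big(|x_1|^2+|x_3|^2\big)-F(x,\mu).
\end{equation}

\begin{lemma}\label{lem.assump}
The data satisfy Assumptions \ref{A.reg} and \ref{A.mon}. The derivatives of $\ell$ of orders $2$ to $5$ are bounded by $\varepsilon$, and $|D_\mu L|\le\rho(|x|)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.block} and \eqref{choice}, the derivatives of $\ell$ of orders $2$ to $5$ are at most $C\varepsilon'$. The same holds for the Lipschitz constants of the linear derivatives of $D_x\ell$ and $D_a\ell$. Since $q^*-\frac12p^2$ has bounded derivatives, \eqref{H} gives the required bounds on $H$.

We have $|\ell|\le C+\frac14|x_3|^2$, which gives the growth conditions, and $D_{aa}L\ge\frac12I$. On the support of the $n$-th block, $|D_\mu L|\le2C_{N_n}k_n^{17}\le\rho(R_n)\le\rho(|x|)$. Outside the blocks, $D_\mu L=0$.

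It remains to check monotonicity. The function $\ell$ depends only on $z:=(x_1,x_3,a)$ and on the corresponding marginal $\mu^z$ of $\mu$. For small $\varepsilon'$,
\begin{equation}\label{lip}
|D_z\ell(z,\mu)-D_z\ell(\bar z,\bar\mu)|\le\tfrac14\big(|z-\bar z|+\mathbf d_1(\mu^z,\bar\mu^z)\big).
\end{equation}
The rest of $L$ is $\frac12|z|^2$. So the first expectation in Assumption \ref{A.mon} is at least $\frac12\E|Z-\bar Z|^2\ge\frac12\E|\alpha-\bar\alpha|^2$, where $Z=(X_1,X_3,\alpha)$. Finally, $G$ is convex and does not depend on $m$.
\end{proof}

\subsection{The fixed-point maps and the mean field game}

\begin{proof}[Proof of Theorem \ref{thm.main}(i)]
By \eqref{H}, the action $a=-D_pH(x,p,\mu)$ is given by
\begin{equation}\label{action}
a_l=-p_l\quad(l\ne2),\qquad a_2=\mathsf a\big(p_2,\beta(x,\mu)\big).
\end{equation}
The function $\beta$ depends on $\mu$ only through the law of $(x_1',x_3',a_3')$, which does not involve the second component of the action. So \eqref{Phi} and \eqref{aN} are triangular and have unique solutions, for every $N\ge2$. The map $\ba^N$ is Lipschitz because $\mathsf a$ and $\beta$ are.

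Let $\nu=(\mathrm{Id},D_xU_0(t,\cdot))_\#m$ and $\mu=\Phi(\nu)$. We claim that $F(\cdot,\mu)=0$. Since $U_0$ does not depend on $x_2$, \eqref{zero} and \eqref{action} show that $a_2'=\beta(x',\mu)$ for $\mu$-almost every $(x',a')$. Consider one block and one sign in \eqref{F}.
\begin{itemize}
\item If $\pi_\pm(\mu)\ge\frac12$, then $1-\zeta(2\pi_\pm(\mu))=0$.
\item If $\pi_\pm(\mu)<\frac12$, then $\zeta(\pi_\pm(\mu))=0$. By \eqref{beta}, $\beta(x',\mu)=0$ wherever $\chi_\mp(x')\ne0$. The integral in \eqref{F} then vanishes.
\end{itemize}
This proves the claim. By \eqref{zero} and \eqref{H}, the master equation for $U_0$ reduces to
\begin{equation}\label{HJ}
\partial_sU_0=(1+\sigma_0)\Delta U_0-\tfrac12|D_xU_0|^2+\tfrac12\big(|x_1|^2+|x_3|^2\big),\qquad U_0|_{s=0}=G,
\end{equation}
and the formula for $U_0$ satisfies this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(ii)]
Work in the Hilbert space of square-integrable progressively measurable controls of one agent. Given $\alpha$ with state $X$, let $\mu_t=\cL(X_t,\alpha_t\mid W^0)$ and define $\cG(\alpha)$ by
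\[
\langle\cG(\alpha),\gamma\rangle=\E\Big[\int_0^TD_{(x,a)}L(X_t,\alpha_t,\mu_t)\cdot\Big(\int_0^t\gamma,\ \gamma_t\Big)dt+D_xG(X_T)\cdot\int_0^T\gamma\Big].
\]
This is the gradient at $\alpha$ of the agent's cost with $\mu$ frozen. That cost is convex by \eqref{lip}, so the mean field equilibria are the zeros of $\cG$. The map $\cG$ is Lipschitz. It is strongly monotone by Assumption \ref{A.mon}, applied conditionally on $W^0$. Hence $\mathrm{Id}-\lambda\cG$ is a contraction for small $\lambda>0$, and $\cG$ has exactly one zero.

For the open-loop game, take $\cG(\bal)=(\nabla_{\alpha^i}J^i(\bal))_{i}$ and argue in the same way. Strong monotonicity follows from \eqref{lip} and the inequality
\[
\sum_i|z^i-\bar z^i|\,\frac1{N-1}\sum_{j\ne i}|z^j-\bar z^j|\le\sum_i|z^i-\bar z^i|^2.\qedhere
\]
\end{proof}

\section{Non-existence of closed-loop equilibria}\label{sec.non}

Fix $N\ge2$, $T>0$ and $\sigma_0\ge0$. Consider an index $n$ with $N_n=N$ and $2/k_n<T$; there are infinitely many. Write $k=k_n$ and $R=R_n$, and let $\tau,w,f,\Lambda,\chi_\pm,\pi_\pm$ be those of the $n$-th block.

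Let $\bx_*$ be the configuration whose third coordinates are $3R$ for player $1$, $-3R$ for player $2$, and $7R$ for the other players, and whose other coordinates vanish. Put $Q:=[T-\tau,T]\times B_R(\bx_*)$. With $r:=x^1_1-x^2_1$, define
\[
\bar u^1:=U_0(t,x^1)+w(s,r),\qquad\bar u^2:=U_0(t,x^2)+w(s,-r),\qquad\bar u^j:=U_0(t,x^j)\quad(j\ge3).
\]

\begin{lemma}\label{lem.ref}
The function $\bar\bu$ satisfies \eqref{NS} in $Q$, including the terminal condition.
\end{lemma}

\begin{proof}
The terminal condition holds because $w(0,\cdot)=0$. In $Q$ we have $\chi_+(x^1)=\chi_-(x^2)=1$. The players $j\ge3$ have $6R<x^j_3<8R$, so by \eqref{choice} they lie outside the support of every block. For them $\ell=0$, and their equations are \eqref{HJ}.

Let $\bar\bal=\ba^N(\bx,\diag\bar\bu)$ and $\mu^i=m^{N,-i}_{\bx,\bar\bal}$. Then
\[
\pi_+(\mu^1)=\pi_-(\mu^2)=0,\qquad\pi_-(\mu^1)=\pi_+(\mu^2)=1 .
\]
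By \eqref{action}, $\bar\alpha^i_3=-\tanh(s)\,x^i_3$. No $\bar u^i$ depends on a second coordinate, so $\bar\alpha^i_2=\beta(x^i,\mu^i)$. Formula \eqref{beta} now gives
\[
\bar\alpha^2_2=\Lambda^{-1}f(s,r),\qquad\bar\alpha^1_2=\Lambda^{-1}f(s,-r).
\]
These signals cost their senders nothing, since $q(b,b)=0$. They are less than $1$ in absolute value, so \eqref{F} gives
\[
F(x^1,\mu^1)=\Lambda\bar\alpha^2_2=f(s,r),\qquad F(x^2,\mu^2)=\Lambda\bar\alpha^1_2=f(s,-r).
\]

We also have $\bar\alpha^1_1=-x^1_1-w_r(s,r)$ and $\bar\alpha^2_1=-x^2_1-w_r(s,-r)$. The common noise does not act on $r$, so $\cA[w(s,r)]=2w_{rr}$. After subtracting \eqref{HJ}, the equation of player $1$ becomes
\[
w_s=2w_{rr}-x^1_1w_r-\tfrac12w_r^2+\big(x^2_1+w_r(s,-r)\big)w_r+f,
\]
where the omitted arguments are $(s,r)$. This is $\cR[w]=f$. The equation of player $2$ is the same with $r$ replaced by $-r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(iii) and (iv)]
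Suppose that $\bu$ is a tame solution, and let $\bal=\ba^N(\bx,\diag\bu)$. This feedback is continuous. Below, constants may depend on $\bu$ but not on $n$, and $n\to\infty$ along the indices with $N_n=N$.

In $Q$ we have $|\bx|+|\bal|\le CR$ and $|\bu|+|\bar\bu|\le CR^2$. By Proposition \ref{prop.w}(b) and $R\ge\sqrt k\,e^{k/2}$,
\[
|D\bar\bu|\le C\big(R+ke^{k/2}\big)\le C\sqrt k\,R .
\]
Apply Lemma \ref{lem.local} with $M=C\sqrt k\,R$, and recall that $\tau\le2/k$. We obtain
\begin{equation}\label{close}
\sup_{B_{R/2}(\bx_*)}|\bu-\bar\bu|^2(T-\tau,\cdot)\le CR^4\exp\big(CR^2-ckR^2\big)\longrightarrow0 .
\end{equation}

Let $\bm e$ be the unit vector in the direction of $x^1_1$, and put $\varphi(r):=u^1(T-\tau,\bx_*+r\bm e)$ for $r\in[0,1]$. By \eqref{action}, $\varphi'(r)=-\alpha^1_1(T-\tau,\bx_*+r\bm e)$. By \eqref{close},
\[
\varphi(r)-\varphi(0)=\tfrac12r^2+w(\tau,r)-w(\tau,0)+o(1),
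\]
uniformly in $r$. For large $n$, Proposition \ref{prop.w} therefore gives $\varphi(\delta)-\varphi(0)\ge c_0/2$ and $|\varphi(1)-\varphi(0)|\le Ck$. By the mean value theorem there are $r',r''\in[0,1]$ with
\begin{equation}\label{two}
\big|\alpha^1_1(T-\tau,\bx_*+r'\bm e)\big|\ge\tfrac{c_0}8\,ke^{k/2},\qquad\big|\alpha^1_1(T-\tau,\bx_*+r''\bm e)\big|\le Ck .
\end{equation}

Thus the oscillation of $\bal(t,\cdot)$ on unit balls is unbounded, and $\bal$ has no modulus of continuity in $\bx$ which is uniform in $t$. In particular $\bu$ is not admissible. By Proposition \ref{prop.equiv}, every closed-loop equilibrium agrees almost everywhere with such a continuous $\bal$, so it has no such modulus either. This proves (iii).

Under the hypothesis of (iv), \eqref{equality} gives $ke^{k/2}=\sqrt k\,R$. The first bound in \eqref{two} then contradicts $|\bal|\le CR$ for large $n$. So there is no tame solution, and by Proposition \ref{prop.equiv} there is no closed-loop equilibrium.
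\end{proof}

\appendix

\section{Closed-loop equilibria and tame solutions}\label{app}

We use three standard facts about a Borel drift $\bal$ of linear growth.
\begin{itemize}
\item Equation \eqref{SDE} has a weak solution which is unique in law. By Girsanov's theorem, its law is equivalent to that of the driftless process \cite[Section 5.3.B]{KS}. In particular, for $t>0$ the law of $\bX_t$ is equivalent to Lebesgue measure. By Gronwall's lemma, $\E\sup_t|\bX_t|^2\le C(1+\E|\bX_0|^2)$.
\item On a bounded smooth cylinder, the Cauchy--Dirichlet problem for $\partial_t+\cA+\bal\cdot D$, with bounded right-hand side and smooth boundary data, is solvable in $W^{1,2}_p$ for all $p<\infty$. Local $W^{1,2}_p$ estimates hold away from the lateral boundary \cite[Sections IV.9--IV.10]{LSU}.
\item For large $p$, It\^o's formula holds for $W^{1,2}_p$ functions of $(t,\bX_t)$, up to the exit time from such a cylinder \cite[Section 2.10]{Kry}. This is the It\^o--Krylov formula.
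\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop.equiv}]
Let $\bal$ be a profile of closed-loop strategies, and consider the linear problem
\begin{equation}\label{lin}
-\partial_tu^i-\cA u^i-\bal\cdot Du^i=L^i(\bx,\bal),\qquad u^i(T,\cdot)=G^i .
\end{equation}
Solve it in the ball $B_n$, with lateral data $G^i$. The solution is the expected cost of player $i$, stopped on exit from $B_n$. It is bounded by $C(1+|\bx|^2)$, uniformly in $n$. By the local estimates, a subsequence converges to a solution $u^i$ of \eqref{lin} which has quadratic growth and lies in $W^{1,2}_{p,\rm loc}$ for all $p<\infty$.

Let $u^i$ be any solution of \eqref{lin} with these two properties, and put $\mu^i(t,\bx):=m^{N,-i}_{\bx,\bal(t,\bx)}$. This measure does not change when player $i$ alone changes strategy. For a closed-loop strategy $\gamma$, let $\bX^\gamma$ be the state under $(\gamma,\bal^{-i})$, and set
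\[
g^\gamma:=(\gamma-\alpha^i)\cdot D_iu^i+L(x^i,\gamma,\mu^i)-L(x^i,\alpha^i,\mu^i).
\]
If $g^\gamma$ has a constant sign, then
\begin{equation}\label{gap}
J^i(\gamma,\bal^{-i})-J^i(\bal)=\E\int_0^Tg^\gamma(t,\bX^\gamma_t)\,dt .
\end{equation}
To see this, apply the It\^o--Krylov formula up to the exit time from $B_n$ and let $n\to\infty$. Dominated convergence handles $u^i$ and the costs, and monotone convergence handles $g^\gamma$. This gives \eqref{gap} with $\E u^i(0,\bX_0)$ in place of $J^i(\bal)$. The case $\gamma=\alpha^i$ shows that these two numbers are equal.

If $\bal$ is almost everywhere the feedback of a tame solution $\bu$, then $g^\gamma\ge0$ almost everywhere for every $\gamma$. So $\bal$ is an equilibrium.

Conversely, let $\bal$ be an equilibrium. Take $\gamma=-D_pH(x^i,D_iu^i,\mu^i)$ on $[0,T]\times B_n$, and $\gamma=\alpha^i$ elsewhere. This is a closed-loop strategy, because $Du^i$ is locally bounded. By strict convexity, $g^\gamma\le0$, with strict inequality wherever $\gamma\ne\alpha^i$. The left-hand side of \eqref{gap} is nonnegative, and the law of $\bX^\gamma_t$ is equivalent to Lebesgue measure. Hence $\gamma=\alpha^i$ almost everywhere. Since $n$ and $i$ are arbitrary, $\bal$ solves \eqref{aN} with $\bp=\diag\bu$ almost everywhere. Thus $\bal=\ba^N(\bx,\diag\bu)$ almost everywhere, and $\bu$ is a tame solution.
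\end{proof}

\end{document}
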